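# On Learning Width Two Branching Programs with Any Number of Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bergadano, Bshouty, Tamon and Varricchio [BBTV96] proved that monotone width two branching programs are PAC learnable with membership queries under the uniform distribution. We remove the monotonicity assumption, allow biased distributions, and extend the result to a class of programs of unbounded width. All of our algorithms use membership queries and run in time polynomial in the number of variables $n$, the size of the target and $1/\epsilon$. We prove the following.

1. Every width two branching program, with any number of accepting and rejecting sinks, is PAC learnable under every product distribution whose marginals are bounded away from 0 and 1.
2. The same holds for programs of any width $p^r$, with $p$ a fixed prime, in which each level acts on $Z_p^r$ as a translation or as a constant map. It also holds for any Boolean function of a constant number of such programs.
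3. The same holds for decision lists in which each test is the conjunction of a CNF formula of constant clause width and $O(\log n)$ linear congruences modulo $p$.
4. Monotone width two branching programs are PAC learnable under every product distribution, with no condition on the marginals.

**Keywords:** Width two branching programs. Decision lists. Membership queries. Product distributions.

## 1 Introduction

Borodin, Dolev, Fich and Paul [BDFP86] classified width two branching programs by their sinks. A *strict* program has one accepting and one rejecting sink. A *monotone* program has one rejecting sink. A general program may have many sinks of both kinds, in any order. Strict programs compute parities, monotone programs also compute DNF formulae, and general programs also compute decision lists of terms.

The study of their learnability began with Ergün, Ravi Kumar and Rubinfeld [ERR95]. Bshouty, Tamon and Wilson [BTW96] learned strict programs under any distribution. They observed that doing so for monotone programs would solve the DNF learning problem. Bergadano *et al.* [BBTV96] then learned monotone programs with membership queries under the uniform distribution. They also learned programs with a constant number of sinks from equivalence queries.

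To our knowledge, later work gives no polynomial time algorithm for general width two programs, even under the uniform distribution. Gavaldà, Tesson and Thérien [GTT06] extended the exact learning results to programs over several classes of monoids. DNF formulae are learnable under product distributions with bounded marginals [J97, F12]. Recently Gheorghiu [G26] learned DNF agnostically in polynomial time at inverse polylogarithmic error, and depth three circuits in time $n^{O(\log n/\log\log n)}$. Neither DNF formulae nor small depth three circuits can compute parity, so they do not cover width two.

The proof for monotone programs in [BBTV96] shows that, under every distribution, the target has inverse polynomial correlation with some parity. Jackson's harmonic sieve [J97] then applies. This correlation property fails for general programs. The function that asks whether the largest $i$ with $x_i=y_i=1$ is odd has a width two program of linear size, and its discrepancy is $2^{-\Omega(n^{1/3})}$ [BVW07]. A parity is a signed sum of four rectangles, so under some distribution every parity has exponentially small correlation with this function.

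In this paper we learn all width two programs in polynomial time, under every product distribution with bounded marginals (Theorem 5.1). We write the program as a decision list and remove its layers one at a time, in the manner of [R87, HSW90]. There are two obstacles.

First, a layer can only be removed approximately. The points left behind act as noise for later layers, and the error can grow by a polynomial factor each time the output alternates. We stop this growth with an error reduction step that uses the low degree of the tests over $GF(p)$. The step works on the hypothesis alone and needs no knowledge of the tests.

Second, tests of high degree cannot simply be discarded. Under the uniform distribution, discarding conjunctions longer than $k$ can create noise of order $2^{-k}$, while error reduction at degree $k$ tolerates only $2^{-Ck}$ for a large constant $C$. We therefore split the variables in two and view the target as a matrix. Most rows, and most columns, are *exactly* lists of low degree. We learn to complete a row from its entries in a few columns, and then learn those columns with a larger degree bound.

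Several tools come from earlier work.

- Predicting along columns and then along a row is the two-block case of the Cartesian grid of [G26].
- Lemma 3.1 replaces the Kushilevitz–Mansour algorithm [KM93] by the spectral sweep used for tensor trains and matrix product states [C+10, O11]. An agnostic analysis of this sweep is given in [B+24].
- Lemma 3.2 is a form of reliable learning [KKM12], proved by a clipped descent like that of [F12].
- Lemma 4.1 uses random subcubes and hypercontractivity, as in local correction of polynomials [BSS17, A+24], with a dimension count in the spirit of [NW15]. Lovett, Wu and Zhang [LWZ20] combined counting with hypercontractivity to compress decision lists.

Section 2 gives definitions and converts programs to lists. Section 3 treats monotone programs and proves the covering lemma used in the sequel. Section 4 treats lists of low degree. Section 5 proves the main theorem.

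## 2 Preliminaries

Throughout, a prime $p$, an integer $t\ge 2$ and a number $c\in(0,1/2]$ are fixed. Constants and degrees of polynomials may depend on them. Logarithms are to base two, and $1_V$ is the indicator of the set $V$.

### 2.1 Decision lists and flats

A decision list $[(V_1,b_1),\ldots,(V_s,b_s)]$ of length $s$ has tests $V_j\subseteq\{0,1\}^n$ and output bits $b_j$. The last test is always true. The value at $z$ is $b_j$ for the least $j$ with $z\in V_j$.

A *$(t,r)$-list* is a decision list in which each test is the conjunction of a $t$-CNF formula, with any number of clauses, and at most $r$ congruences $\sum_i a_iz_i\equiv b \pmod p$.

A *flat* is the set of Boolean solutions of a system of linear congruences, with any moduli. A *$K$-flat* is a flat whose indicator is a polynomial of degree at most $K$ over $GF(p)$. For example, a conjunction of $k$ literals and $r$ congruences modulo $p$ is a $(k+(p-1)r)$-flat. A *$K$-list* is a decision list whose tests are $K$-flats. Fixing variables in a $K$-flat leaves a $K$-flat, possibly empty.

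### 2.2 Branching programs

Our branching programs are deterministic and leveled. Each node other than a sink reads a variable and has two outgoing edges, labeled 0 and 1. Variables may be read any number of times, and nodes on one level may read different variables.

**Definition 1** (shift-reset program)
Let $\Gamma=Z_p^r$ with $r\geq 1$. A *shift-reset program* has levels $0,\ldots,\ell$, each a copy of $\Gamma$, and starts at node $0$ of level $0$. Each input selects a map $\tau_i:\Gamma\to\Gamma$ from level $i$ to level $i+1$. We require that $\tau_i$ is always either a *shift* $u\mapsto u+a$ or a *reset*, meaning a constant map. Some edges, including all edges into level $\ell$, carry an output bit. The value of the program is the first output bit on the path of the input. Its size is $S=\ell|\Gamma|$.

Every map from $Z_2$ to itself is a shift or a reset. Hence every width two program gives a shift-reset program over $Z_2$, with size larger by at most a constant factor. Delete the sinks and pad each level to two nodes. Then redirect each edge that entered a sink to any node of the next level, and write the label of the sink on that edge.

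**Lemma 2.1** *A shift-reset program of size $S$ over $Z_p^r$ is equivalent to a $(2,r)$-list of length at most $2S^2+1$. Over $Z_2$, the tests of this list are flats.*

**Proof** Let $e$ be an edge with an output bit that leaves node $u$ of level $j$. For $0\le i\le j$, let $V_{e,i}$ be the conjunction of the following conditions.

1. Either $i=0$ or $\tau_{i-1}$ is a reset.
2. The maps $\tau_i,\ldots,\tau_{j-1}$ are shifts.
3. $\tau_{i-1}(0)+\tau_i(0)+\cdots+\tau_{j-1}(0)=u$, where $\tau_{-1}(0)=0$.
4. The variable read at $u$ selects $e$.

Follow the path of an input all the way to level $\ell$. By considering the last reset before level $j$, we see that the path uses $e$ exactly when some $V_{e,i}$ holds.

Each value $\tau_h(v)$ depends on one Boolean variable and is therefore an affine function of it. So condition 3 consists of $r$ congruences modulo $p$. The map $\tau_h$ is a reset when $\tau_h(v)=\tau_h(0)$ for all $v$, and a shift when $\tau_h(v)=\tau_h(0)+v$ for all $v$. Each of these equations is linear and involves at most two variables. Thus conditions 1, 2 and 4 form a 2-CNF formula, and $V_{e,i}$ is a flat.

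List the tests in order of increasing $j$, each with the output bit of its edge, and append a true test. There are at most $2S$ edges and at most $S$ values of $i$ for each. ∎

### 2.3 Product distributions

A product distribution $\mu$ on a Boolean cube is *$c$-bounded* if all its marginals lie in $[c,1-c]$. Let $T_\rho g(y)$ be the expectation of $g$ after each coordinate of $y$ is independently resampled with probability $1-\rho$. We use the General Hypercontractivity Theorem [OD14, Chapter 10].

**Fact 1** *If $\mu$ is $c$-bounded, $a>2$ and $0\le\rho\le(a-1)^{-1/2}c^{1/2-1/a}$, then $\|T_\rho g\|_2\le\|g\|_{a/(a-1)}$ for every real function $g$.*

The bound on $\rho$ tends to 1 as $a$ tends to 2. Fix $a>2$ for which it is at least $3/4$, and put $\theta=1-2/a\in(0,1)$. Then for every set $E$,

$$\|T_\rho 1_E\|_2^2\le\mu(E)^{1+\theta}\qquad(0\le\rho\le 3/4).\tag{1}$$

### 2.4 Learning model

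The learner receives $\epsilon$, $\delta$, bounds on the size parameters of the target $f$, random examples, and a membership oracle for $f$. With probability at least $1-\delta$ it must output a circuit whose error is at most $\epsilon$. The circuit has no access to the oracle.

We make two standard simplifications. First, we may assume that the product distribution is known and has dyadic marginals in $(0,1)$ with $O(\log(n/\epsilon))$ bits. Indeed, approximating every marginal within $\epsilon/(4n)$ changes the distribution by at most $\epsilon/4$ in total variation. Taking $c$ dyadic and truncating the estimates preserves $c$-boundedness.

Second, it suffices to achieve any prescribed *expected* error. Markov's inequality, $O(\log(1/\delta))$ independent runs and validation on fresh examples then give the PAC guarantee.

Section 3 is written with real arithmetic and diagonalizes symmetric matrices. Working with polynomially many bits changes the estimates there by exponentially small amounts. No gap between eigenvalues is needed, and sets defined by thresholding a function are defined from its computed values.

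## 3 Monotone width two branching programs

In this section we develop a procedure that approximately separates a set from every flat that nearly avoids it. A single call gives the following theorem.

**Theorem 3.1** *Monotone width two branching programs are PAC learnable with membership queries under every product distribution. The running time is a polynomial that does not depend on the marginals.*

We prove the lemmas in the form needed later. Let $X$ and $Y=\{0,1\}^m$ be Boolean cubes with at most $n$ coordinates in total, carrying product distributions $\lambda$ and $\mu$. We call $x\in X$ a *row* and $y\in Y$ a *column*. The cube $X$ may be a single point. For a function $R$ or a set $W$ on $X\times Y$, we write $R_x$ and $W_x$ for their restrictions to row $x$. We put $\langle u,v\rangle=\mathbf E_{y\sim\mu}[u(y)v(y)]$.

### 3.1 A correlation lemma

A *product function* is a complex function $\psi(y)=\prod_i\psi_i(y_i)$ with all $|\psi_i|\le1$. Given $R:X\times Y\to[-1,1]$, define the seminorm

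$$N(u)=\left(\mathbf E_{x\sim\lambda}|\langle R_x,u\rangle|^2\right)^{1/2}.$$

Expanding each congruence in roots of unity writes the indicator of a flat $V\subseteq X\times Y$ as an average of functions $\chi(x)\psi(y)$, where $|\chi|=1$ and $\psi$ is a product function. Therefore

$$\mathbf E_x\langle R_x,1_{V_x}\rangle^2\le\sup_\psi N(\psi)^2.\tag{2}$$

**Lemma 3.1** *Given an oracle for $R$ and an integer $D\geq1$, a randomized algorithm running in time $\mathrm{poly}(n,D)$ finds at most $D$ real orthonormal functions $u_a$ on $Y$ such that every product function $\psi$ satisfies*

$$N(\psi)^2\le\frac{6n^2}{D}+2\,\mathbf E\sum_aN(u_a)^2.$$

*Each $u_a$ can be evaluated in time $\mathrm{poly}(n,D)$ without the oracle.*

**Proof** We construct spaces $U_0,\ldots,U_m$ of dimension at most $D$, where $U_i$ consists of functions of the first $i$ coordinates. The space $U_0$ is spanned by the constant 1.

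At step $i$, multiply an orthonormal basis of $U_{i-1}$ by an orthonormal basis of the functions of $y_i$. This gives at most $2D$ orthonormal functions $w_a$. Write $y=(y',y'')$, where $y'$ holds the first $i$ coordinates, and consider the form

$$Q_i(v)=\mathbf E_{x,y''}\left|\mathbf E_{y'}[R(x,y',y'')v(y')]\right|^2.$$

Its matrix $G$ in the basis $(w_a)$ is positive semidefinite. By Bessel's inequality its trace is at most 1. If $\tilde y'$ is an independent copy of $y'$, then

$$G_{ab}=\mathbf E\left[R(x,y',y'')R(x,\tilde y',y'')w_a(y')w_b(\tilde y')\right].$$

The random variable in brackets has second moment at most 1. Averaging $4D^4$ samples for each $a\le b$ gives a symmetric estimate $\hat G$. Bounding the operator norm by the Frobenius norm, we get $\mathbf E\|\hat G-G\|\le1/D$.

Let $U_i$ be spanned by the top $D$ eigenvectors of $\hat G$, or by all the $w_a$ if there are at most $D$ of them. The $(D+1)$-st eigenvalue of $G$, if there is one, is at most $1/D$. So if $v$ lies in the complex span of the $w_a$, is orthogonal to $U_i$, and has norm at most 1, Weyl's inequality gives

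$$Q_i(v)\le 1/D+2\|\hat G-G\|.\tag{3}$$

The right side has expectation at most $3/D$.

The algorithm outputs the basis $(u_a)$ of $U_m$. Each basis is stored by its coefficients in terms of the previous one, so evaluation takes $m$ matrix-vector products.

Now fix $\psi$. Put $g_0=1$, let $g_i$ be the orthogonal projection of $g_{i-1}\psi_i$ on the complex span of $U_i$, and put $v_i=g_{i-1}\psi_i-g_i$. All these functions have norm at most 1, and

$$\psi=g_m+\sum_{i=1}^m v_i\psi_{i+1}\cdots\psi_m.$$

By Cauchy–Schwarz, $N(g_m)^2\le\sum_aN(u_a)^2$ and $N(v_i\psi_{i+1}\cdots\psi_m)^2\le Q_i(v_i)$. Hence

$$N(\psi)^2\le2\sum_aN(u_a)^2+2m\sum_{i=1}^mQ_i(v_i).$$

Take expectations and apply (3). ∎

### 3.2 A covering lemma

A *probe* is a column drawn from $\mu$, independently of all earlier choices. The next algorithm describes every row of its output by the entries of that row at a common set of probes.

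**Lemma 3.2** *Given an oracle for $W\subseteq X\times Y$ and $\eta,\gamma\in(0,1/2]$, a randomized algorithm draws probes and constructs a set*

$$Z=\Big\{(x,y):\sum_a\alpha_a(x)u_a(y)\ge1/2\Big\}$$

*with the following properties. Probabilities are over its random choices and an independent $x\sim\lambda$.*

1. $\mathbf E\,\mu(W_x\setminus Z_x)\le2\eta+2\gamma$.
2. *For each flat $V\subseteq X\times Y$, with probability at least $1-\gamma$,*
$$\mu(V_x\cap Z_x)\le\frac2\eta\big(\mu(V_x\cap W_x)+\gamma\big).$$
3. *The functions $u_a$ are evaluated without the oracle. The vector $\alpha(x)$ is computed from the values of $1_W(x,\cdot)$ at the probes alone.*

*The running time, the number of probes and the time for the computations in 3 are bounded by a fixed polynomial in $n$, $1/\eta$ and $1/\gamma$. The number of probes depends only on $n$ and $\gamma$.*

**Proof** Write $w=1_W$, and let $\mathrm{clip}$ denote truncation to $[0,1]$. For a real function $P$ on $X\times Y$, define

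$$g=\mathrm{clip}(P),\qquad R=w(1-g)-\eta(1-w)g.$$

Let $\Lambda(v)=\int_0^v\mathrm{clip}(\xi)\,d\xi$, and define the potential

$$\Phi(P)=\mathbf E_{x,y}\left[w\Lambda(1-P)+\eta(1-w)\Lambda(P)\right].$$

We have $\Phi\ge0$ and $\Phi(0)\le1/2$. The derivative of the integrand with respect to $P$ is $-R$, which is 1-Lipschitz in $P$. So for every function $\Delta$,

$$\Phi(P+\Delta)\le\Phi(P)-\mathbf E[R\Delta]+\tfrac12\mathbf E[\Delta^2].\tag{4}$$

Put $D=\lceil18n^2/\gamma^4\rceil$ and $I=\lceil6/\gamma^4\rceil$. Start with $P_0=0$. For $j=0,\ldots,I-1$, let $R_j$ and $N_j$ be the function and seminorm associated with $P_j$, and apply Lemma 3.1 to $R_j$. Then draw $DI$ new probes. For each function $u_a$ just found, let $\alpha_a(x)$ be the average of $R_j(x,y)u_a(y)$ over these probes. Set

$$P_{j+1}(x,y)=P_j(x,y)+\sum_a\alpha_a(x)u_a(y).$$

Finally choose $j$ uniformly from $\{0,\ldots,I-1\}$ and output $Z=\{P_j\ge1/2\}$. For any row, the coefficients can be computed in order and stored. This gives property 3, provides the oracle for each $R_j$, and proves the time bounds.

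At step $j$, the coefficient $\alpha_a(x)$ is an unbiased estimate of $\beta_a(x)=\langle (R_j)_x,u_a\rangle$, with variance at most $1/(DI)$. By (4) and orthonormality,

$$\Phi(P_j)-\Phi(P_{j+1})\ge\tfrac12\,\mathbf E_x\sum_a\left(\beta_a^2-(\alpha_a-\beta_a)^2\right).$$

Take expectations and sum over the steps. For the random output index $j$, this gives $\mathbf E\sum_aN_j(u_a)^2\le 2/I$, where the sum is over the functions found at step $j$. Write $R$ and $g$ for the functions associated with the output. Lemma 3.1, applied conditionally on the earlier steps, and (2) show that for every flat $V$,

$$\mathbf E\langle R_x,1_{V_x}\rangle^2\le\frac{6n^2}{D}+\frac4I\le\gamma^4.$$

In particular $\mathbf E|\langle R_x,1_{V_x}\rangle|\le\gamma^2$.

Pointwise we have $\frac12 1_{W\setminus Z}\le w(1-g)\le R+\eta$. Taking $V=X\times Y$ proves property 1. We also have $\frac\eta2 1_Z\le\eta g\le w-R$, so

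$$\tfrac\eta2\,\mu(V_x\cap Z_x)\le\mu(V_x\cap W_x)+|\langle R_x,1_{V_x}\rangle|.$$

By Markov's inequality the last term exceeds $\gamma$ with probability at most $\gamma$. This proves property 2. ∎

**Proof of Theorem 3.1** Every other node on the level of the rejecting sink leads only to acceptance, so we may end the program at that level. The associated shift-reset program then accepts exactly when the path uses an edge with output bit 1. By the proof of Lemma 2.1, $f^{-1}(1)$ is a union of at most $s=2S^2$ flats.

Apply Lemma 3.2 with $X$ a point, $W=f^{-1}(0)$, $\eta=\epsilon/8$ and $\gamma=\epsilon\eta/(8s)$. Output $1-1_Z$. The expected error on $W$ is at most $\epsilon/2$. Each flat is disjoint from $W$, so it contributes at most $2\gamma/\eta+\gamma\le3\epsilon/(8s)$. ∎

## 4 Decision lists of low degree

In this section we show how to complete a row from its values at the probes, provided that most rows agree with a list of low degree. We keep the notation of Section 3 and assume from now on that $\mu$ is $c$-bounded.

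**Theorem 4.1** *There is an algorithm that, given $n,s,K,\epsilon$ and a membership oracle for any $F:X\times Y\to\{0,1\}$, draws probes $y^1,\ldots,y^M$ and outputs a circuit $H$. For every $K$-list $F'$ on $X\times Y$ of length at most $s$,*

$$\Pr\left[H\big(F(x,y^1),\ldots,F(x,y^M),y\big)\ne F(x,y)\right]\le\epsilon+\Pr_x[F_x\ne F'_x].$$

*The probability on the left is over the algorithm and an independent $(x,y)\sim\lambda\times\mu$. The running time is $\mathrm{poly}(n,s,2^K,1/\epsilon)$, and $M$ depends only on $n,s,K,\epsilon$.*

Here $F_x\ne F'_x$ means that the two rows differ in at least one column. When $X$ is a point, the values at the probes can be queried and wired into $H$. In that case the theorem learns $K$-lists with expected error at most $\epsilon$.

### 4.1 An error reduction lemma

Lemma 3.2 loses a factor $2/\eta$ in the intersection with a flat. The next lemma recovers this loss. It removes little of $Z$, yet it raises the measure of a small intersection with a $K$-flat to a power greater than one.

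**Lemma 4.1** *Let $d\ge100K$ and $q$ be positive integers. One can sample an operator that maps each $Z\subseteq Y$ to a subset $\mathrm{core}(Z)\subseteq Z$, such that the following hold for every $Z$.*

1. $\mathbf E\,\mu(Z\setminus\mathrm{core}(Z))\le q\,2^{-d/10}$.
2. *For every $K$-flat $V\subseteq Y$,*
$$\mathbf E\,\mu(V\cap\mathrm{core}(Z))\le4^{d+1}\mu(V\cap Z)^{1+\theta}+2^{-q}.$$

*Sampling the operator, and deciding membership in $\mathrm{core}(Z)$ with an oracle for $Z$, take time $\mathrm{poly}(n,q,2^d)$.*

**Proof** A *trial* consists of a uniformly random map $\pi:\{1,\ldots,m\}\to\{1,\ldots,d\}$ and an independent point $v\sim\mu$. For $y\in Y$ and $\sigma\in\{0,1\}^d$, define $y[\sigma]\in Y$ by

$$y[\sigma]_i=y_i+\sigma_{\pi(i)}(v_i-y_i).$$

Let $A=\{\sigma:y[\sigma]\in Z\}$. Call $\sigma$ *isolated* if $\sigma\in A$ and some polynomial over $GF(p)$ of degree at most $K$ equals 1 at $\sigma$ and vanishes at every point of $A$ at Hamming distance more than $d/4$ from $\sigma$.

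The trial *expels* $y$ if the zero vector is isolated. This is decided by $2^d$ oracle calls and Gaussian elimination. Let $\mathrm{core}(Z)$ consist of the points of $Z$ that none of $q$ independent trials expels.

To prove 1, fix $\pi$, $v$ and $y$. Choose a maximal family of isolated points whose pairwise distances exceed $d/4$. The polynomial of each member is 1 at that member and 0 at all the others. These polynomials are therefore linearly independent as functions on $\{0,1\}^d$, and the family has at most $\sum_{i\le K}\binom di$ members. Every isolated point is within distance $d/4$ of a member. Writing $H_2$ for binary entropy, the number of isolated points is thus at most

$$\sum_{i\le K}\binom di\cdot\sum_{i\le d/4}\binom di\le2^{(H_2(1/100)+H_2(1/4))d}\le2^{0.9d}.$$

Now let $y\sim\mu$. For a fixed $\sigma$, exchange $y_i$ and $v_i$ whenever $\sigma_{\pi(i)}=1$. This preserves the distribution of $(y,v)$ and replaces $A$ by $A\oplus\sigma$. Complementing variables preserves both degrees and distances. Hence all $2^d$ points are equally likely to be isolated, and one trial expels $y$ with probability at most $2^{-d/10}$. A union bound over the trials proves 1.

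To prove 2, let $E=V\cap Z$ and fix $y\in E$. The function $\sigma\mapsto1_V(y[\sigma])$ is a polynomial of degree at most $K$ that equals 1 at the zero vector. So a trial expels $y$ unless $y[\sigma]\in E$ for some $\sigma$ of weight $|\sigma|>d/4$.

For fixed $\sigma$, the point $y[\sigma]$ is obtained by resampling each coordinate of $y$ independently with probability $|\sigma|/d$. Thus $y$ survives one trial with probability at most

$$\phi(y)=\sum_{|\sigma|>d/4}T_{1-|\sigma|/d}1_E(y).$$

By (1) and the triangle inequality, $\|\phi\|_2^2\le4^d\mu(E)^{1+\theta}$. The points with $\phi(y)>1/2$ therefore have measure at most $4^{d+1}\mu(E)^{1+\theta}$. Every other point of $E$ survives all $q$ trials with probability at most $2^{-q}$. ∎

### 4.2 Removing the layers

**Proof of Theorem 4.1** Put $L=2s$ and $b_j=j\bmod2$. By inserting empty tests we may write $F'=[(V_1,b_1),\ldots,(V_L,b_L)]$, where the $K$-flats $V_j$ cover $X\times Y$.

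Let $\kappa=\lceil206/\theta\rceil$. Choose a constant $B_0\ge5$ such that $2^{-B}\le B^{-\kappa-2}$ for all $B\ge B_0$. Let $B$ be the least power of two that is at least $\max\{B_0,2^K,8L/\epsilon\}$, and set

$$\eta=1/B,\qquad\gamma=B^{-\kappa},\qquad d=100\log B,\qquad q=B.$$

For $j=1,\ldots,L$, the algorithm performs the following steps with fresh randomness.

1. Let $W_j=C_1\cap\cdots\cap C_{j-1}\cap\{F\ne b_j\}$.
2. Apply Lemma 3.2 to $W_j$, obtaining $Z_j$.
3. Sample one operator from Lemma 4.1, and define $C_j$ by $(C_j)_x=\mathrm{core}((Z_j)_x)$ for all $x$.

The prediction at $(x,y)$ is $b_j$ for the least $j$ with $(x,y)\notin C_j$. If there is no such $j$, the prediction is 0.

*Running time.* Let $y^1,\ldots,y^M$ be the probes of all the rounds, and fix a row $x$. Once the coefficient vector $\alpha(x)$ of round $j$ is known, membership in $(Z_j)_x$ is decided in a fixed polynomial time, with no reference to $F$ or to earlier rounds. The same is then true of $(C_j)_x$.

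The coefficient vector of round $j+1$ is computed from the values of $1_{W_{j+1}}(x,\cdot)$ at the probes of that round. These values are determined by the bits $F(x,y^i)$ and by membership in $(C_1)_x,\ldots,(C_j)_x$. We compute the vectors in order and store them, so the costs of the rounds add. This gives the circuit $H$. It also answers each oracle call to $W_j$ in polynomial time, with at most $M+1$ membership queries.

*The invariant.* Let $\mathcal E_0$ be the event that $F_x=F'_x$. Let $\mathcal E_j$ be the event that $\mathcal E_{j-1}$ holds and

$$\mu\big((V_j\cap C_j)_x\big)\le\gamma.$$

We claim that $\Pr[\mathcal E_{j-1}\setminus\mathcal E_j]\le2/B$.

Suppose that $\mathcal E_{j-1}$ holds. A point of $(V_j\cap W_j)_x$ satisfies test $j$ but does not receive the value $b_j$. It must therefore satisfy some test $i<j$. It also lies in $(C_i)_x$, by the definition of $W_j$. Hence $\mu((V_j\cap W_j)_x)\le(j-1)\gamma$.

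Apply property 2 of Lemma 3.2, conditionally on the random choices of the earlier rounds. Outside an event of probability at most $\gamma$, the event $\mathcal E_{j-1}$ implies

$$\mu\big((V_j\cap Z_j)_x\big)\le2Bj\gamma\le B^2\gamma.$$

Condition on $x$ and on all choices made before step 3 of round $j$, and suppose that this bound holds. Since $4^{d+1}=4B^{200}$ and $\gamma^\theta\le B^{-206}$, Lemma 4.1 gives

$$\mathbf E\,\mu\big((V_j\cap C_j)_x\big)\le4B^{204}\gamma^{1+\theta}+2^{-B}\le\frac{5\gamma}{B^2}\le\frac\gamma B.$$

By Markov's inequality this measure exceeds $\gamma$ with probability at most $1/B$. The claim follows, and so

$$\Pr[\neg\mathcal E_L]\le\Pr_x[F_x\ne F'_x]+2L/B.$$

*The error.* There are two ways to make a wrong prediction. First, the point may lie in every $C_j$. The $V_j$ cover the cube, so on $\mathcal E_L$ such points have measure at most $L\gamma\le L/B$ in their row.

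Second, the first set $C_j$ that omits the point may have $b_j\ne F(x,y)$. Then the point lies in

$$W_j\setminus C_j\subseteq(W_j\setminus Z_j)\cup(Z_j\setminus C_j).$$

By property 1 of Lemmas 3.2 and 4.1, this has probability at most $2\eta+2\gamma+B^{-9}\le5/B$ for each $j$.

The total error is at most $\Pr_x[F_x\ne F'_x]+8L/B$, and $8L/B\le\epsilon$. ∎

## 5 Width two branching programs with any number of sinks

We can now prove the main theorem.

**Theorem 5.1** *Width two branching programs of size $S$, with any number of accepting and rejecting sinks, are PAC learnable with membership queries under every $c$-bounded product distribution in time $\mathrm{poly}(n,S,1/\epsilon,\log(1/\delta))$. The same holds for shift-reset programs of size $S$ over $Z_p^r$, with a polynomial that does not depend on $r$.*

We derive it from a more general statement about lists.

**Theorem 5.2** *The $(t,r)$-lists of length $s$ are PAC learnable with membership queries under every $c$-bounded product distribution in time $\mathrm{poly}(n,s,2^r,1/\epsilon,\log(1/\delta))$.*

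A *half restriction* $\omega$ treats the coordinates independently. It leaves each one free with probability $1/2$, and otherwise fixes it according to its marginal. The next lemma shows that such a restriction usually removes all the tests of high degree. The induction on disjoint clauses in its proof is standard; see for example [SBI04].

**Lemma 5.1** *For all $s$ and all $\zeta\in(0,1/2]$ there is $k=O(\log(s/\zeta))$ with the following property. For every $(t,r)$-list $f$ of length at most $s$, there is a $(k+(p-1)r)$-list $f'$ of length at most $s2^k$ such that*

$$\Pr_\omega[f|_\omega\ne f'|_\omega]\le\zeta.$$

**Proof** We first prove a claim by induction on the clause width $e\le t$. For every $e$-CNF formula $\Theta$ and every $\xi\in(0,1/2]$, there is a decision tree $\Theta'$ of depth $O(\log(1/\xi))$ with $\Pr_\omega[\Theta|_\omega\ne\Theta'|_\omega]\le\xi$.

The claim is clear for constant formulae, which covers $e=0$. Otherwise delete the tautological clauses and put $h=\lceil(2/c)^e\ln(1/\xi)\rceil$. The restriction falsifies each clause with probability at least $(c/2)^e$. If there are $h$ clauses on disjoint sets of variables, then $\Theta|_\omega$ is identically zero except with probability $\xi$, and we take $\Theta'=0$.

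If not, a maximal family of disjoint clauses covers a set of at most $eh$ variables that meets every clause. The tree queries these variables. Each outcome leaves an $(e-1)$-CNF formula, to which we apply the induction hypothesis with error $\xi2^{-eh}$. A union bound over the outcomes gives error at most $\xi$. The depth is $eh+O(eh+\log(1/\xi))=O(\log(1/\xi))$. This proves the claim.

Apply the claim with $\xi=\zeta/s$ to the CNF formula of each test of $f$, and let $k$ be the resulting depth bound. Replace the test by consecutive tests, one for each accepting leaf of its tree. Each new test is the conjunction of the literals on the path to the leaf with the original congruences, and it keeps the original output bit. The resulting list is $f'$. ∎

**Proof of Theorem 5.2** Let $f$ be the target and put $\zeta=\epsilon/4$. The algorithm has four steps.

1. Put each coordinate in a set $J$ independently with probability $1/2$. Let $X$ be the cube on $J$, and let $Y$ be the cube on the other coordinates.
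2. Let $s_1$ and $K_1$ be the length and degree bounds of Lemma 5.1 for error $\zeta$. Run Theorem 4.1 on $f$ with parameters $n,s_1,K_1,\zeta$. This gives probes $y^1,\ldots,y^M$ and a circuit $H$.
3. Let $s_2$ and $K_2$ be the bounds of Lemma 5.1 for error $\zeta/M$. For each $i$, run the single-row case of Theorem 4.1 on the function $x\mapsto f(x,y^i)$, with parameters $n,s_2,K_2,\zeta/M$. This gives a circuit $g_i$ on $X$.
4. Output $h(x,y)=H(g_1(x),\ldots,g_M(x),y)$.

The numbers $s_1$, $2^{K_1}$ and $M$ are polynomial in $n$, $s$, $2^r$ and $1/\epsilon$. Hence so are $s_2$ and $2^{K_2}$, and the algorithm runs in polynomial time. Note that $M$ does not depend on $J$ or on anything in step 3.

Let $(x,y)$ be an independent random input. Fixing the coordinates in $J$ to $x$ is a half restriction. Theorem 4.1, averaged over $J$, and Lemma 5.1 therefore give

$$\Pr\left[H\big(f(x,y^1),\ldots,f(x,y^M),y\big)\ne f(x,y)\right]\le2\zeta.$$

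Given $J$, each probe has the product distribution on $Y$. So fixing the coordinates outside $J$ to $y^i$ is also a half restriction. By Lemma 5.1, the column $f(\cdot,y^i)$ is exactly a $K_2$-list of length at most $s_2$, except with probability $\zeta/M$. When it is such a list, $g_i$ has expected error at most $\zeta/M$. Thus

$$\Pr[g_i(x)\ne f(x,y^i)]\le2\zeta/M.$$

By a union bound over $i$, the expected error of $h$ is at most $4\zeta=\epsilon$. Section 2.4 converts this into the PAC guarantee. ∎

**Proof of Theorem 5.1** By Lemma 2.1, a shift-reset program of size $S$ is a $(2,r)$-list of length at most $2S^2+1$, and $2^r\le S$. Apply Theorem 5.2. Width two programs are the case $p=2$, $r=1$. ∎

**Corollary 5.1** *Let $k$ be a constant. Every Boolean function of $k$ width two branching programs is PAC learnable in polynomial time with membership queries under every $c$-bounded product distribution. So is every Boolean function of $k$ shift-reset programs for the same prime $p$.*

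**Proof** Convert each program into a list by Lemma 2.1. For every choice of one test from each list, form the conjunction of the chosen tests, and order these conjunctions lexicographically. The first conjunction satisfied by an input consists of the first satisfied test of each list, so it determines all $k$ values. If each program has size at most $S$, we obtain a $(2,r)$-list of length at most $(2S^2+1)^k$ with $2^r\le S^k$. Apply Theorem 5.2. ∎

We remark that the exponent in Theorem 5.1 is large and depends on $c$, and that the hypothesis is a general circuit. We do not know whether the bound on the marginals can be dropped, as it was in Theorem 3.1. An extension to all distributions would imply that DNF formulae are learnable with membership queries under all distributions [BTW96].

## References

[A+24] Prashanth Amireddy, Amik Raj Behera, Manaswi Paraashar, Srikanth Srinivasan, and Madhu Sudan. Local Correction of Linear Functions over the Boolean Cube. arXiv:2403.20305, 2024.

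[B+24] Ainesh Bakshi, John Bostanci, William Kretschmer, Zeph Landau, Jerry Li, Allen Liu, Ryan O'Donnell, and Ewin Tang. Learning the Closest Product State. arXiv:2411.04283, 2024.

[BBTV96] Francesco Bergadano, Nader H. Bshouty, Christino Tamon, and Stefano Varricchio. On Learning Branching Programs and Small Depth Circuits. *Electronic Colloquium on Computational Complexity*, TR96-009, 1996.

[BDFP86] Allan Borodin, Danny Dolev, Faith Fich, and Wolfgang Paul. Bounds for Width Two Branching Programs. *SIAM Journal on Computing*, 15(2):549–560, 1986.

[BSS17] Mitali Bafna, Srikanth Srinivasan, and Madhu Sudan. Local Decoding and Testing of Polynomials over Grids. arXiv:1709.06036, 2017.

[BTW96] Nader H. Bshouty, Christino Tamon, and David K. Wilson. On Learning Width Two Branching Programs. In *Conference on Computational Learning Theory*, 1996.

[BVW07] Harry Buhrman, Nikolay Vereshchagin, and Ronald de Wolf. On Computation and Communication with Small Bias. In *IEEE Conference on Computational Complexity*, 2007.

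[C+10] Marcus Cramer *et al.* Efficient Quantum State Tomography. *Nature Communications*, 1:149, 2010.

[ERR95] Funda Ergün, S. Ravi Kumar, and Ronitt Rubinfeld. On Learning Bounded-Width Branching Programs. In *Conference on Computational Learning Theory*, 361–368, 1995.

[F12] Vitaly Feldman. Learning DNF Expressions from Fourier Spectrum. In *Conference on Learning Theory*, 2012.

[G26] Alexandru Gheorghiu. Efficient Agnostic Learning of DNFs with Queries. arXiv:2612.45248.

[GTT06] Ricard Gavaldà, Pascal Tesson, and Denis Thérien. Learning Expressions and Programs over Monoids. *Information and Computation*, 204(2), 2006.

[HSW90] David Helmbold, Robert Sloan, and Manfred Warmuth. Learning Nested Differences of Intersection-Closed Concept Classes. *Machine Learning*, 5:165–196, 1990.

[J97] Jeffrey C. Jackson. An Efficient Membership-Query Algorithm for Learning DNF with Respect to the Uniform Distribution. *Journal of Computer and System Sciences*, 55(3):414–440, 1997.

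[KKM12] Adam Tauman Kalai, Varun Kanade, and Yishay Mansour. Reliable Agnostic Learning. *Journal of Computer and System Sciences*, 78(5), 2012.

[KM93] Eyal Kushilevitz and Yishay Mansour. Learning Decision Trees using the Fourier Spectrum. *SIAM Journal on Computing*, 22(6):1331–1348, 1993.

[LWZ20] Shachar Lovett, Kewen Wu, and Jiapeng Zhang. Decision List Compression by Mild Random Restrictions. In *ACM Symposium on Theory of Computing*, 2020.

[NW15] Zipei Nie and Anthony Y. Wang. Hilbert Functions and the Finite Degree Zariski Closure in Finite Field Combinatorial Geometry. *Journal of Combinatorial Theory, Series A*, 134, 2015.

[O11] Ivan V. Oseledets. Tensor-Train Decomposition. *SIAM Journal on Scientific Computing*, 33(5):2295–2317, 2011.

[OD14] Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[R87] Ronald L. Rivest. Learning Decision Lists. *Machine Learning*, 2(3):229–246, 1987.

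[SBI04] Nathan Segerlind, Sam Buss, and Russell Impagliazzo. A Switching Lemma for Small Restrictions and Lower Bounds for k-DNF Resolution. *SIAM Journal on Computing*, 33(5), 2004.
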